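# Stability Limits of the Algebraic Divergence Estimator in Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic estimator of Skuratovs and Davies obtains the divergence of a denoiser from a weighted combination of earlier iterates. At a fixed iteration it is consistent for all weights that keep its denominator from vanishing. We study how long it can be used once its estimates are fed back. We consider Orthogonal AMP with a fixed linear filter and constant weights on the first iterate and the $m$ most recent ones.

For every dimension, matrix and differentiable denoiser, the Jacobian at a non-degenerate fixed point inherits the roots of a polynomial that depends only on the weights. Hence nonnegative weights never give linear stability. The smallest possible root radius is $2^{1/(m+1)}-1$, attained by unique weights.

Next we take a right-orthogonally invariant matrix, a separable Lipschitz denoiser with a geometrically convergent, non-degenerate state evolution, and a sufficiently long fixed warm-up ending with a random error of order $N^{-1/2}$. Every rule with no weight on the first iterate then fails within $O(\sqrt{\log N})$ iterations. If its denominator decays at exact rate $\rho$, the failure time is $(1+o(1))\sqrt{\log N/\log(1/\rho)}$. For affine denoisers whose exactly corrected iteration is stable, the other rules last $\Theta(\log N)$ iterations if the root radius exceeds one, and forever if it is below one.

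## I. Introduction

We consider the recovery of $\mathbf x\in\mathbb R^N$ from $M\le N$ measurements
$$\mathbf y=\mathbf A\mathbf x+\mathbf w \tag{1}$$
with Gaussian noise $\mathbf w$. Approximate Message Passing (AMP) [2], Orthogonal AMP (OAMP) [3] and Vector AMP (VAMP) [4] alternate a linear step with a denoiser. Their errors follow a deterministic State Evolution (SE), provided that each iteration is corrected by the denoiser's divergence. The usual Monte Carlo estimate of the divergence [5] costs an extra execution of the denoiser.

Skuratovs and Davies [1] proposed two estimators without this cost. The cheaper one, called *algebraic*, takes two inner products with the difference between the current iterate and a weighted combination of earlier ones. Their Theorem 1 assumes that SE holds up to a fixed iteration and lets $N\to\infty$. In that limit all weights with a nonzero denominator are equally good.

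However, when they used the previous iterate as the combination and fed the estimates back, the algorithm diverged partway through the run, even at $N=2048^2$. They left open how the weights should be chosen and whether the estimator can be made more robust.

We address these questions for OAMP with a fixed linear filter. We allow constant weights on the first iterate and the $m$ most recent ones, which includes both choices tested in [1].

- **The weights alone can force instability (Theorem 1).** At a non-degenerate fixed point, part of the spectrum of the Jacobian does not depend on the matrix or on the differentiable denoiser. For nonnegative weights this part contains a number $z\le-1$. We find the weights that minimize its radius.
- **Rules without the first iterate fail in $O(\sqrt{\log N})$ iterations (Theorem 2).** This holds for separable Lipschitz denoisers under the random-matrix, convergence and warm-up assumptions of Section II. The constant is sharp when the denominator has an exact decay rate.
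- **A negative weight can remove the failure (Theorem 3).** Under the same assumptions, for affine denoisers with a stable exactly corrected iteration, a three-term rule is accurate uniformly over all iterations. It still uses two inner products.

Finite-sample analyses of message passing [7]–[9] use exact or SE values of the correction. Recent data-driven corrections use the score [10] or a kernel density estimate [11], and the SE of [11] concerns a fixed number of iterations. We know of no earlier stability analysis of the algebraic estimator.

Several tools are borrowed. Lemma 1 combines Haar conditioning [4], [6] with a Gram–Schmidt representation in the style of [9]. Invariant cones are standard in hyperbolic dynamics [14], and we bound the set of non-escaping starts by comparing two runs, as in [13]. Minimizing a root radius under one affine constraint is studied in general in [12].

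### A. Notations

For vectors in $\mathbb R^N$ we write $\langle\mathbf a,\mathbf b\rangle=\mathbf a^T\mathbf b/N$ and $\|\mathbf a\|^2=\langle\mathbf a,\mathbf a\rangle$. Matrices carry the operator norm, and short coefficient vectors have norm $|\cdot|$. Positive constants $c,C$ do not depend on $N$ or $t$ and may change between lines. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

## II. Background on OAMP and the algebraic estimator

### A. OAMP with a fixed filter

Let $\mathbf F$ be a symmetric $M\times M$ matrix and put $\mathbf B=\mathbf I-\mathbf A^T\mathbf F\mathbf A$. Starting from $\mathbf s_0=\mathbf 0$, the algorithm computes
$$\mathbf r_t=\mathbf s_t+\mathbf A^T\mathbf F(\mathbf y-\mathbf A\mathbf s_t)=\mathbf B\mathbf s_t+\mathbf r_0, \tag{2}$$
$$\mathbf s_{t+1}=\frac{\mathbf g(\mathbf r_t)-\hat\alpha_t\mathbf r_t}{1-\hat\alpha_t}=\mathbf f_{\lambda_t}(\mathbf r_t). \tag{3}$$
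Here $\mathbf g$ is the denoiser, $\hat\alpha_t$ estimates its divergence, and
$$\lambda_t=\frac1{1-\hat\alpha_t},\qquad \mathbf e(\mathbf r)=\mathbf g(\mathbf r)-\mathbf r,\qquad \mathbf f_\lambda(\mathbf r)=\mathbf r+\lambda\mathbf e(\mathbf r).$$
The choice $\mathbf F=\mathbf I$ gives matched-filter OAMP. A normalized inverse of $v_w\mathbf I+v\mathbf A\mathbf A^T$ gives VAMP with a frozen variance parameter $v$.

### B. The algebraic estimator

Fix real weights $k_0,\dots,k_m$ with sum one. The estimator of [1] is
$$\hat\alpha_t=\frac{\langle\mathbf u_t,\mathbf g(\mathbf r_t)\rangle}{\langle\mathbf u_t,\mathbf r_t\rangle},\qquad \mathbf u_t=\mathbf r_t-\bar{\mathbf r}_t,\qquad \bar{\mathbf r}_t=k_0\mathbf r_0+\sum_{j=1}^mk_j\mathbf r_{t-j}. \tag{4}$$
We call the rule *anchored* if $k_0\ne0$ and *sliding* if $k_0=0$. The rules tested in [1] are $\bar{\mathbf r}_t=\mathbf r_0$ and $\bar{\mathbf r}_t=\mathbf r_{t-1}$.

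Since (4) needs earlier iterates, it is used from some iteration $t_0\ge\max(m,1)$ on. We call (2)–(4) the *closed loop*.

### C. Error dynamics

Theorem 1 needs none of the assumptions below. Theorems 2 and 3 use all four.

**Assumption 1.** We have $\mathbf A=\mathbf U\mathbf S\mathbf V^T$ with $\mathbf V$ Haar orthogonal, and $\mathbf U,\mathbf S,\mathbf F$ deterministic with bounded norms. The noise is $\mathbf w\sim\mathcal N(\mathbf 0,v_w\mathbf I)$. Moreover $\operatorname{Tr}\mathbf B=0$ and, for constants $\beta$ and $\sigma>0$,
$$\tfrac1N\operatorname{Tr}\mathbf B^2=\beta+O(N^{-1/2}),\qquad \tfrac{v_w}N\operatorname{Tr}(\mathbf F\mathbf A\mathbf A^T\mathbf F)=\sigma^2+O(N^{-1/2}).$$

**Assumption 2.** The denoiser is $[\mathbf g(\mathbf r)]_i=g(r_i,\omega_i)$, where $g$ is Lipschitz in $r$ uniformly in the side information $\omega$. The pairs $(x_i,\omega_i)$ are i.i.d. copies of $(X,\Omega)$, with $X$ and $g(0,\Omega)$ sub-Gaussian. These pairs, $\mathbf V$ and $\mathbf w$ are independent.

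We suppress the argument $\Omega$. The SE is a centered Gaussian sequence $(H_t)$, independent of $(X,\Omega)$, defined by $S_0=0$, $R_t=X+H_t$ and
$$\mathbb E H_tH_\tau=\sigma^2+\beta\,\mathbb E(S_t-X)(S_\tau-X),$$
$$\alpha_t=\frac{\mathbb E H_tg(R_t)}{\mathbb E H_t^2},\qquad S_{t+1}=\frac{g(R_t)-\alpha_tR_t}{1-\alpha_t}.$$
By Stein's lemma, $\alpha_t$ is the expected divergence. Gaussian regression gives, for all $t$ and $\tau$,
$$\mathbb E H_\tau S_t=0,\qquad \mathbb E H_\tau e(R_t)=-(1-\alpha_t)\,\mathbb E H_\tau H_t. \tag{5}$$
The SE value of the denominator in (4) is $d_t=\mathbb E(H_t-\bar H_t)H_t$, where $\bar H_t$ uses the weights of (4).

**Assumption 3.** All $\alpha_t\neq1$, and $H_t$ converges geometrically in $L^2$ to some $H_\infty$. The limit satisfies $\alpha_\infty\ne1$ and
$$\kappa:=\mathbb E(H_\infty-H_0)H_\infty\ne0 .$$

Thus $d_t\to k_0\kappa$ geometrically. The condition $\kappa\ne0$ is the limiting form of the denominator condition of [1] for $\bar{\mathbf r}_t=\mathbf r_0$. It excludes the sufficient-statistic covariance structure studied in [15].

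**Assumption 4 (warm-up).** The index $t_0$ is fixed. For every $\gamma>0$, w.h.p. $|\hat\alpha_t-\alpha_t|\le N^{-1/2+\gamma}$ for all $t<t_0$. Given $\mathbf A,\mathbf x,\boldsymbol\omega,\mathbf w$ and the earlier corrections, $\hat\alpha_{t_0-1}$ has a density bounded by $C\sqrt N$.

Independent Gaussian errors of variance $\Theta(1/N)$, which model single Monte Carlo trials, satisfy this assumption. So does any accurate warm-up to which one such error is added at its last step.

For a tolerance $\eta$, define the *horizon*
$$T_N=\inf\{t\ge t_0:\ \hat\alpha_t\text{ is undefined or }|\hat\alpha_t-\alpha_t|>\eta\}.$$
The *reference run*, marked by $\circ$, is (2)–(3) with $\hat\alpha_t=\alpha_t$. It follows SE for at least logarithmically many iterations.

**Lemma 1.** Under Assumptions 1–3 there are $c,C$ such that, w.h.p., the following holds for all $t\le c\log N$. Every inner product between two of the vectors $\mathbf r^\circ_\tau,\mathbf g(\mathbf r^\circ_\tau)$, $\tau\le t$, is within $C^{t+1}N^{-1/2}\log^CN$ of its SE value.

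*Proof.* See Appendix A.

## III. Stability of the algebraic estimator

### A. Intuition

The estimator (4) makes $\mathbf s_{t+1}$ orthogonal to $\mathbf u_t$. By (2), $\mathbf u_t=\mathbf B(\mathbf s_t-\sum_{j\ge1}k_j\mathbf s_{t-j})$. The closed loop therefore satisfies the exact identity
$$\Big\langle\mathbf B\Big(\mathbf s_t-\sum_{j=1}^mk_j\mathbf s_{t-j}\Big),\ \mathbf s_{t+1}\Big\rangle=0. \tag{6}$$

The denoiser does not appear in (6), and $\mathbf B$ is symmetric. Near a fixed point, a perturbation of $\mathbf s_t$ enters (6) with coefficient $1$, while the perturbation of $\mathbf s_{t+1}$ that cancels it enters with coefficient $k_0$. A small $k_0$ thus amplifies errors.

For a sliding rule the role of $k_0$ is played by $d_t/\kappa$. If this decays like $\rho^t$, an initial error $N^{-1/2}$ grows to about $N^{-1/2}\rho^{-t^2/2}$.

### B. The characteristic polynomial and the optimal weights

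For an anchored rule, define
$$p(z)=k_0z^{m+1}+z^m-\sum_{j=1}^mk_jz^{m-j},\qquad \zeta=\max\{|z|:p(z)=0\}. \tag{7}$$
One step of the closed loop acts on the state $(\mathbf s_t,\dots,\mathbf s_{t-m})$. A fixed point $(\mathbf s_*,\dots,\mathbf s_*)$ is *non-degenerate* if the denominators in (3) and (4) are nonzero there. A sliding rule has no such point, since (4) becomes $0/0$.

**Theorem 1.** Let $\mathbf A$, $\mathbf y$ and the symmetric filter $\mathbf F$ be arbitrary, and let $k_0\ne0$.

(a) At any non-degenerate fixed point where $\mathbf g$ is differentiable, every root of $p$ is an eigenvalue of the Jacobian of the closed loop.

(b) If all weights are nonnegative, then $p$ has a real root $z\le-1$. If in addition $k_j>0$ for some odd $j$, it has a root $z<-1$.

(c) For all real weights, $\zeta\ge\zeta_m:=2^{1/(m+1)}-1$. Equality holds exactly for
$$k_0=\frac1{(m+1)\zeta_m},\qquad k_j=-k_0\binom{m+1}{j+1}\zeta_m^{\,j+1}\quad(1\le j\le m). \tag{8}$$

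*Proof.* (a) For an infinitesimal perturbation put $\ell_t=\langle\mathbf B\mathbf s_*,\Delta\mathbf s_t\rangle$. Differentiating (6) gives
$$k_0\ell_{t+1}+\ell_t-\sum_{j=1}^mk_j\ell_{t-j}=0. \tag{9}$$
Let $\mathbf M$ be the companion matrix of (9). Non-degeneracy implies $\mathbf B\mathbf s_*\ne\mathbf 0$, so the linear map from state perturbations to $(\ell_t,\dots,\ell_{t-m})$ is onto. By (9), it intertwines the Jacobian with $\mathbf M$. Hence every eigenvalue of $\mathbf M$ is an eigenvalue of the Jacobian.

(b) The function $z^{-m}p(z)$ equals $2\sum_{j\text{ odd}}k_j$ at $z=-1$ and tends to $-\infty$ as $z\to-\infty$.

(c) The weights sum to one, so $p(1)=2k_0$. The roots $z_i$ therefore satisfy
$$2=\prod_i|1-z_i|\le(1+\zeta)^{m+1}.$$
Equality forces $z_i=-\zeta_m$ for all $i$. Expanding $k_0(z+\zeta_m)^{m+1}$ gives (8), and these weights sum to one. ∎

The rule $\bar{\mathbf r}_t=\mathbf r_0$ has the eigenvalue $-1$. One more term already moves all roots of $p$ inside the unit circle. For $m=1$, (8) gives
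$$\bar{\mathbf r}_t=\frac{\sqrt2+1}2\,\mathbf r_0-\frac{\sqrt2-1}2\,\mathbf r_{t-1},\qquad \zeta=\sqrt2-1. \tag{10}$$

### C. The horizon of sliding rules

For a sliding rule, Assumption 3 gives $\rho:=\limsup_t|d_t|^{1/t}<1$.

**Theorem 2.** Let $k_0=0$ and let Assumptions 1–3 hold. There are $t_*$ and $\eta_0>0$ such that the following holds for every $0<\eta\le\eta_0$ and every warm-up satisfying Assumption 4 with $t_0\ge t_*$.

(a) For every $\rho_+\in(\rho,1)$, w.h.p. $T_N\le\sqrt{\log N/\log(1/\rho_+)}$.

(b) If $d_t\ne0$ for $t\ge t_0$ and $|d_t|^{1/t}\to\rho>0$, then
$$\frac{T_N}{\sqrt{\log N/\log(1/\rho)}}\to1\quad\text{in probability.}$$

*Proof.* See Appendix B.

In case (b), doubling the number of usable iterations asymptotically requires raising $N$ to the fourth power. Faster convergence of the denominator brings the failure earlier.

### D. The horizon of anchored rules

Theorem 1 identifies only $m+1$ eigenvalues. For affine denoisers we show that feedback creates no other instability.

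Let $g(r,\omega)=G(\omega)r+g(0,\omega)$. Then $\alpha_t=\alpha:=\mathbb E G(\Omega)$ for all $t$. The reference run has iteration matrix $\mathbf K=\mathbf J\mathbf B$, where $\mathbf J$ is diagonal with entries $J(\omega_i)=(G(\omega_i)-\alpha)/(1-\alpha)$.

**Theorem 3.** Let $k_0\ne0$, let the denoiser be affine, and let Assumptions 1–3 hold. Suppose that $\|\mathbf K^n\|\le1/2$ w.h.p. for some fixed $n$. There are $t_*$ and $\eta_0>0$ such that the following holds for every $0<\eta\le\eta_0$ and every warm-up satisfying Assumption 4 with $t_0\ge t_*$.

(a) If $\zeta>1$, then w.h.p. $c\log N\le T_N\le C\log N$.

(b) If $\zeta<1$, then w.h.p. $T_N=\infty$, the iterates converge geometrically, and
$$\sup_{t\ge t_0}|\hat\alpha_t-\alpha|\le N^{-c}.$$

*Proof.* See Appendix C.

## IV. An explicit example

Let $\Omega\in\{0,1\}$ have mean $a>0$, let $X$ be bounded and vanish when $\Omega=0$, and let $g(r,\omega)=\omega r$. In a suitable basis this is the ideal band-pass filter for a band-limited signal. Take $M=\lfloor\delta N\rfloor$, $\mathbf A\mathbf A^T=(N/M)\mathbf I$, $\mathbf F=\mathbf I$, $v_w>0$ and $a<\delta<1-a$.

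Then $\alpha=a$, $\beta=(1-\delta)/\delta$, $\sigma^2=v_w$ and $S_{t+1}-X=J(\Omega)H_t$. Put
$$\rho=\beta\,\mathbb E J^2=\frac{a(1-\delta)}{(1-a)\delta}<1 .$$
The SE becomes
$$\mathbb E H_{t+1}H_{\tau+1}=\sigma^2+\rho\,\mathbb E H_tH_\tau,\qquad \mathbb E H_0H_{t+1}=\sigma^2.$$
So $\mathbb E(H_{t+1}-H_t)^2$ is proportional to $\rho^t$, and $\kappa=\sigma^2\rho/(1-\rho)>0$. Assumptions 1–3 hold. For $\bar{\mathbf r}_t=\mathbf r_{t-1}$ we get $d_t=\rho^t\,\mathbb E H_0^2$.

It remains to check the condition on $\mathbf K$. Both $\mathbf J$ and $\mathbf B$ are affine functions of orthogonal projections, so $\mathbf K$ splits into orthogonal blocks of size one or two. Up to $o(1)$, the scalar blocks equal $\rho$ or $-a/(1-a)$, and both have modulus below one. A $2\times2$ block with principal angle $\varphi$ has, up to $o(1)$,
$$\det=\rho,\qquad \operatorname{trace}=\frac{a+\delta-2a\delta-\cos^2\varphi}{(1-a)\delta}.$$

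The extreme eigenvalues of the real Jacobi ensemble converge to the edges of its limiting support [16]. That is, w.h.p. all these angles satisfy
$$|\cos^2\varphi-(a+\delta-2a\delta)|\le2\sqrt{a(1-a)\delta(1-\delta)}+o(1).$$
Every trace is therefore at most $2\sqrt\rho+o(1)$ in modulus. The $2\times2$ blocks have bounded norm and spectral radius $\sqrt\rho+o(1)$, so $\|\mathbf K^n\|\le1/2$ for a fixed $n$.

With the warm-up and tolerance of Theorems 2 and 3, this one problem shows all three behaviors.

| $\bar{\mathbf r}_t$ | Root radius $\zeta$ | Horizon, w.h.p. |
|---|---|---|
| $\mathbf r_{t-1}$ | not defined | $(1+o(1))\sqrt{\log N/\log(1/\rho)}$ |
| $(\mathbf r_0+\mathbf r_{t-1})/2$ | $\sqrt2+1$ | $\Theta(\log N)$ |
| rule (10) | $\sqrt2-1$ | $\infty$ |

## V. Conclusions

Weights that are equivalent at each fixed iteration behave very differently under feedback. In the class studied here, nonnegative weights never give a linearly stable non-degenerate fixed point. Under Assumptions 1–4 with a long enough warm-up, sliding rules last only $O(\sqrt{\log N})$ iterations. In the affine setting of Theorem 3, rule (10) removes this limit with no extra execution of the denoiser.

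Several cases remain open. We have not determined the horizon when $\zeta=1$, or proved that (10) suffices for nonlinear denoisers. Our failure proofs use a random warm-up error instead of the fluctuations of $\mathbf A$ itself. Time-varying filters and weights, and the polynomial estimator of [1], are not covered. In particular, the divergent experiment in [1] used conjugate-gradient VAMP with BM3D and lies outside our assumptions.

## Appendix A

### Proof of Lemma 1

We drop the mark $\circ$ and let $\epsilon$ denote any bound of the form $N^{-1/2}\log^CN$. Put $T=\lfloor\log N\rfloor$, $\mathbf n=\mathbf A^T\mathbf F\mathbf w$, $\mathbf q_t=\mathbf s_t-\mathbf x$ and
$$\mathbf h_t=\mathbf r_t-\mathbf x=\mathbf B\mathbf q_t+\mathbf n.$$
The matrix $\mathbf V^T\mathbf B\mathbf V$ is deterministic, and $\mathbf V^T\mathbf n$ depends only on $\mathbf w$.

*Gaussian representation.* Orthonormalize $\mathbf q_0,\mathbf h_0,\dots,\mathbf q_T,\mathbf h_T$ into $\mathbf p_0,\mathbf o_0,\dots,\mathbf p_T,\mathbf o_T$. The run reveals $\mathbf V$ one direction at a time. It first reveals $\mathbf V^T\mathbf p_t$, and then $\mathbf o_t$ as the image under $\mathbf V$ of the normalized new part of $\mathbf V^T\mathbf h_t$. If a new part vanishes, we apply $\mathbf V^T$ or $\mathbf V$ to an arbitrary new direction determined by the past.

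Conditioned on its action on a subspace, a Haar matrix is Haar between the orthogonal complements [4], [6]. Each revealed vector is thus uniform on the unit sphere of a subspace of codimension at most $2T+1$. We generate $\mathbf V^T\mathbf p_t$ and $\mathbf o_t$ as normalized projections of independent standard Gaussian vectors $\boldsymbol\psi_t$ and $\boldsymbol\phi_t$, independent of $(\mathbf x,\boldsymbol\omega,\mathbf w)$. Chi-square tail bounds give, w.h.p.,
$$\|\mathbf V^T\mathbf p_t-\boldsymbol\psi_t\|+\|\mathbf o_t-\boldsymbol\phi_t\|\le\epsilon\qquad(t\le T).$$

*Concentration.* Let $\mathbf P_1$ and $\mathbf P_2$ project onto the spans of the $\mathbf p_t$ and of the $\mathbf o_t$. Apply the Hanson–Wright inequality [17] and Gaussian tail bounds to the $\boldsymbol\psi_t$ and $\mathbf w$. W.h.p., for all unit $\mathbf v,\mathbf v'$ in the range of $\mathbf P_1$, each of
$$\langle\mathbf v,\mathbf B\mathbf v'\rangle,\quad \langle\mathbf B\mathbf v,\mathbf B\mathbf v'\rangle-\beta\langle\mathbf v,\mathbf v'\rangle,\quad \langle\mathbf v,\mathbf n\rangle,\quad \langle\mathbf B\mathbf v,\mathbf n\rangle,\quad \|\mathbf n\|^2-\sigma^2 \tag{11}$$
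is at most $\epsilon$ in modulus.

For $a\in\mathbb R^{T+1}$ put $\mathbf h(a)=\sum_ia_i\boldsymbol\phi_i$. W.h.p., all inner products among
$$\mathbf x,\quad \mathbf h(a),\quad \mathbf h(a'),\quad \mathbf g(\mathbf x+\mathbf h(a)),\quad \mathbf g(\mathbf x+\mathbf h(a')) \tag{12}$$
are within $\epsilon$ of their expectations, uniformly for $a,a'$ in a ball of any fixed radius. To see this, take a $1/N$-net, which has $\exp(O(\log^2N))$ points. On the net, use Bernstein's inequality for i.i.d. sub-exponential terms [17]. Then extend by the Lipschitz property.

These expectations are Lipschitz in $(|a|^2,|a'|^2,a^Ta')$ when $|a|^2,|a'|^2\ge\sigma^2/2$. For the two standard deviations this follows from Cauchy–Schwarz. For the correlation coefficient it follows from Gaussian integration by parts, which involves only first derivatives of $g$.

*Induction.* Let $a^\tau$ be the coordinate vector of $\mathbf P_2\mathbf h_\tau$ in the basis $(\mathbf o_i)$, and put
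$$b_t=\max_{\tau,\tau'\le t}\Big\{\|\mathbf P_1\mathbf h_\tau\|,\ \big|(a^\tau)^Ta^{\tau'}-\mathbb E H_\tau H_{\tau'}\big|\Big\}.$$
By Assumption 3, the SE moments and the $\lambda_t$ are bounded uniformly in $t$.

Suppose $b_t\le\min(1,\sigma^2/2)$. Then $\|\mathbf h_\tau-\mathbf h(a^\tau)\|\le b_t+C\epsilon$ for $\tau\le t$. By (12), the inner products in the lemma are within $C(b_t+\epsilon)$ of SE. So are the $\langle\mathbf q_\tau,\mathbf q_{\tau'}\rangle$ for $\tau,\tau'\le t+1$.

Taking the supremum over unit $a'$ in (12) also gives, with $Z$ standard normal and $\tau\le t$,
$$\|\mathbf P_2\mathbf q_{\tau+1}\|\le\big|\mathbb E\,Zf_{\lambda_\tau}(X+|a^\tau|Z)\big|+C(b_t+\epsilon)\le C(b_t+\epsilon).$$
The last step holds because the expectation is Lipschitz in $|a^\tau|$ and, by (5), vanishes at $|a^\tau|^2=\mathbb E H_\tau^2$. Also $\|\mathbf P_2\mathbf q_0\|=0$.

Thus $\mathbf h_\tau=\mathbf B\mathbf P_1\mathbf q_\tau+\mathbf n+O(b_t+\epsilon)$ for $\tau\le t+1$. Now (11) gives $b_{t+1}\le C(b_t+\epsilon)$, and likewise $b_0\le C\epsilon$. Hence $b_t\le C^{t+1}\epsilon$, and the induction continues up to $c\log N$. ∎

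## Appendix B

### Preliminary lemmas

We work on the event of Lemma 1, with $N$ large. A *run* is any sequence generated by (2)–(3) from scalars $\lambda_t$. Put $\nu_t=\langle\mathbf u_t,\mathbf s_{t+1}\rangle$. The closed loop has $\nu_t=0$ for $t\ge t_0$, and by (5) the SE value of $\nu_t^\circ$ is zero. Near $\alpha_t$, the map $\hat\alpha\mapsto\lambda$ is bi-Lipschitz, uniformly in $t$.

For two runs, let $\Delta$ denote primed minus unprimed quantities, and put $W_t=\max_{\tau\le t}\|\Delta\mathbf r_\tau\|$. Direct subtraction gives
$$\Delta\mathbf r_{t+1}=\Delta\lambda_t\,\mathbf B\mathbf e(\mathbf r_t)+\mathbf B\big[\mathbf f_{\lambda_t'}(\mathbf r_t')-\mathbf f_{\lambda_t'}(\mathbf r_t)\big], \tag{13}$$
$$\Delta\lambda_t\langle\mathbf u_t',\mathbf e(\mathbf r_t')\rangle=\Delta\nu_t-\langle\Delta\mathbf u_t,\mathbf s_{t+1}\rangle-\langle\mathbf u_t',\mathbf f_{\lambda_t}(\mathbf r_t')-\mathbf f_{\lambda_t}(\mathbf r_t)\rangle. \tag{14}$$

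**Lemma 2.** Let $\theta>0$ bound the errors in Lemma 1 up to iteration $t\ge t_0$. For the closed loop put $Y_t=\theta+\max_{\tau\le t}\|\mathbf r_\tau-\mathbf r_\tau^\circ\|$. If $Y_t\le c|d_t|$, then $\hat\alpha_t$ is defined and
$$|\hat\alpha_t-\alpha_t|+Y_{t+1}\le CY_t/|d_t|.$$

*Proof.* Take the reference as the unprimed run and the closed loop as the primed run. By (5),
$$\langle\mathbf u_t',\mathbf e(\mathbf r_t')\rangle=-(1-\alpha_t)d_t+O(Y_t). \tag{15}$$
So the linear equation $\nu'_t=0$ has a unique solution $\lambda_t'$. The right side of (14) is $O(Y_t)$, whence $|\Delta\lambda_t|\le CY_t/|d_t|$. For small $c$ this makes $\lambda'_t\ne0$, so (4) is defined and equals $1-1/\lambda_t'$. Equation (13) bounds $Y_{t+1}$. ∎

**Lemma 3.** Let $k_0=0$ and $\mu=|(1-\alpha_\infty)\kappa|$. There are $K\ge1$, $\eta_1>0$ and $t_*$ with the following property for $t_*\le t\le(\log N)^{2/3}$. Suppose two runs are within $\eta_1$ of the reference in $\mathbf r_\tau$ and $\lambda_\tau$ for all $\tau\le t$. Suppose also that $|\Delta\nu_t|\le\theta$ and
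$$|\Delta\lambda_{t-1}|\ge K(W_{t-1}+\theta). \tag{16}$$
Then
$$\big|\Delta\lambda_t\langle\mathbf u_t',\mathbf e(\mathbf r_t')\rangle\big|\ge\tfrac\mu2|\Delta\lambda_{t-1}|,\qquad |\Delta\lambda_t|\ge K(W_t+\theta). \tag{17}$$

*Proof.* By (13) and (16),
$$\Delta\mathbf u_t=\Delta\lambda_{t-1}\mathbf B\mathbf e(\mathbf r_{t-1})+O(W_{t-1}),\qquad W_t+\theta\le C|\Delta\lambda_{t-1}|. \tag{18}$$
Since $\mathbf B$ is symmetric,
$$\langle\mathbf B\mathbf e(\mathbf r_{t-1}),\mathbf s_{t+1}\rangle=\langle\mathbf e(\mathbf r_{t-1}),\mathbf r_{t+1}-\mathbf r_0\rangle .$$
By (5) and Lemma 1, this has modulus at least $3\mu/4$ once $t_*$ is large and $\eta_1$ is small. The right side of (14) therefore has modulus at least
$$\big(3\mu/4-C/K-C\|\mathbf u_t'\|\big)\,|\Delta\lambda_{t-1}|.$$

Fix $K$ with $C/K\le\mu/8$. Because $k_0=0$ and SE converges, we can make $\|\mathbf u_t'\|$ as small as we wish through $t_*$ and $\eta_1$. This gives the first inequality in (17). It also makes $|\langle\mathbf u_t',\mathbf e(\mathbf r_t')\rangle|\le C\|\mathbf u_t'\|$ so small that the second follows from the first and (18). ∎

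### Proof of Theorem 2

Fix $0<\gamma<1/10$ and $\rho'\in(\rho,1)$. Put $L=\log(1/\rho')$, $\theta=N^{-1/2+\gamma}$ and
$$t_1=\Big\lceil\sqrt{10\gamma\log N/L}\,\Big\rceil,\qquad t_2=\Big\lceil\sqrt{(1+9\gamma)\log N/L}\,\Big\rceil .$$
Up to iteration $t_2+1$, the errors in Lemma 1 are $N^{-1/2+o(1)}=o(\theta)$. W.h.p. the warm-up errors are at most $\theta$.

*Step 1: the loop leaves a small neighborhood by time $t_1$.* Condition on the variables listed in Assumption 4, with the earlier warm-up errors at most $\theta$. Call a value of $\hat\alpha_{t_0-1}$ *quiet* if the loop is defined through $t_1$ and $|\lambda_t-\lambda_t^\circ|\le N^\gamma\theta$ for all $t\le t_1$.

By (13), a quiet run stays within $N^{\gamma+o(1)}\theta$ of the reference. Since $e^{-Lt_1}=N^{-o(1)}$, (15) gives $|\langle\mathbf u_t,\mathbf e(\mathbf r_t)\rangle|\le Ce^{-Lt}$ for $t_0\le t\le t_1$.

For two quiet values we have $W_{t_0-1}=0$, and $\Delta\nu_t=0$ for $t\ge t_0$. Lemma 3 applies repeatedly with $0$ in place of $\theta$, and yields
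$$2N^\gamma\theta\ge|\Delta\lambda_{t_1}|\ge|\Delta\lambda_{t_0-1}|\prod_{t=t_0}^{t_1}ce^{Lt}=|\Delta\lambda_{t_0-1}|\,N^{5\gamma-o(1)}.$$
The quiet values thus lie in an interval of length $N^{-1/2-3\gamma+o(1)}$. By the density bound, w.h.p. the actual value is not quiet.

*Step 2: the error grows until failure.* Suppose the value is not quiet and $T_N>t_2$. Compare the closed loop (primed) with the reference.

If $|\Delta\lambda_t|<K(W_t+\theta)$ for all $t_0-1\le t\le t_1$, then (13) gives $W_t+\theta\le C^t\theta$, and the value is quiet. So the reverse inequality holds at some such $t$.

From then on, Lemma 3 applies at every step through $t_2$. Indeed $|\Delta\lambda_t|\le C\eta$ before $T_N$, and (13) and (16) give $W_t\le C\eta$. Both are below $\eta_1$ for small $\eta_0$. Also $|\Delta\nu_t|=|\nu_t^\circ|\le\theta$. Combining (15), (17) and (18),
$$|\Delta\lambda_t|\ge\frac{c\,|\Delta\lambda_{t-1}|}{|d_t|+|\Delta\lambda_{t-1}|}\ge c_1\min\Big\{1,\frac{|\Delta\lambda_{t-1}|}{|d_t|}\Big\},$$
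where $c_1$ does not depend on $\gamma$, $\rho'$ or $\eta$.

Choose $\eta_0$ so that $|\Delta\lambda_t|<c_1$ before $T_N$. The minimum must then be its second entry. Since $|\Delta\lambda_{t_1}|\ge\theta$, we obtain
$$|\Delta\lambda_{t_2}|\ge\theta\exp\big(L(t_2^2-t_1^2)/2-O(t_2)\big)=N^{\gamma/2-o(1)},$$
a contradiction. So $T_N\le t_2$ w.h.p. Taking $\gamma$ small and $\rho'<\rho_+$ proves (a).

*Step 3: survival.* Under the hypothesis of (b), $|d_t|\ge c\rho_-^t$ for $t\ge t_0$ and any $\rho_-\in(0,\rho)$. Starting from $Y_{t_0}\le C\theta$, Lemma 2 gives
$$|\hat\alpha_t-\alpha_t|+Y_{t+1}\le\theta\,C^t\rho_-^{-t(t+1)/2}$$
as long as the right side is $o(1)$. This is the case for $t^2\le(1-3\gamma)\log N/\log(1/\rho_-)$. Letting $\gamma\to0$ and $\rho_-\to\rho$, and using (a), proves (b). ∎

## Appendix C

### Proof of Theorem 3

We work on the event of Lemma 1 together with $\|\mathbf K^n\|\le1/2$. Then $\|\mathbf K^j\|\le C\chi^j$ for some $\chi<1$. Put $\lambda_*=1/(1-\alpha)$.

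*Step 1: the first $c\log N$ iterations.* Choose $t_*$ so that $|d_t|\ge|k_0\kappa|/2$ for $t\ge t_*$. Let $t_1=\lfloor c_2\log N\rfloor$ with $c_2$ small. By Lemma 2 with $\theta=N^{-1/3}$, w.h.p. the loop is within $N^{-1/4}$ of the reference, in its iterates and corrections, through iteration $t_1+1$. This proves the lower bound in (a).

Put $\mathbf s_*=\mathbf s^\circ_{t_1}$, $\mathbf u_*=\mathbf B\mathbf s_*$ and $\mathbf e_*=\mathbf e(\mathbf r^\circ_{t_1})$. The decay of $\mathbf K^j$, Lemma 1 and (5) give
$$\|\mathbf s_t^\circ-\mathbf s_*\|\le C\chi^{\min(t,t_1)},\quad \langle\mathbf u_*,\mathbf s_*\rangle=O(N^{-c}),\quad \langle\mathbf u_*,\mathbf e_*\rangle\to-(1-\alpha)\kappa. \tag{19}$$

*Step 2: the remaining modes are stable.* Define the projection
$$\boldsymbol\Pi\mathbf v=\mathbf v-\mathbf e_*\frac{\langle\mathbf u_*,\mathbf v\rangle}{\langle\mathbf u_*,\mathbf e_*\rangle}.$$
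We show that the powers of $\boldsymbol\Pi\mathbf K$ decay geometrically.

Put $\rho_0=\beta\,\mathbb E J^2$. For an affine denoiser, $\mathbb E H_{t+1}H_{\tau+1}$ equals a constant plus $\rho_0\,\mathbb E H_tH_\tau$. Assumption 3 forces $\rho_0<1$, and
$$\mathbb E(H_\infty-H_j)H_\infty=\rho_0^{\,j}\kappa.$$
The reference run satisfies $(\mathbf K^T)^j\mathbf u_*=\mathbf r^\circ_{t_1+j}-\mathbf r^\circ_j$. By Lemma 1 and (5), for each fixed $j$,
$$\langle\mathbf u_*,\mathbf K^j\mathbf e_*\rangle\to-(1-\alpha)\kappa\rho_0^{\,j}.$$
Fix $z_0>1$ with $z_0\max(\chi,\rho_0)<1$. Summing the power series gives, uniformly on $|z|\le z_0$,
$$\frac{\langle\mathbf u_*,(\mathbf I-z\mathbf K)^{-1}\mathbf e_*\rangle}{\langle\mathbf u_*,\mathbf e_*\rangle}\to\frac1{1-\rho_0z}.$$

The left side is the Sherman–Morrison denominator for the rank-one update from $\mathbf I-z\mathbf K$ to $\mathbf I-z\boldsymbol\Pi\mathbf K$. It stays away from zero, so $(\mathbf I-z\boldsymbol\Pi\mathbf K)^{-1}$ is bounded on the disc. Cauchy's estimate gives $\|(\boldsymbol\Pi\mathbf K)^j\|\le Cz_0^{-j}$.

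For $\Gamma\in(1/z_0,1)$ set $\|\mathbf v\|_*=\sum_{j\ge0}\Gamma^{-j}\|(\boldsymbol\Pi\mathbf K)^j\mathbf v\|$. This norm is equivalent to $\|\cdot\|$ uniformly in $N$, and $\|\boldsymbol\Pi\mathbf K\mathbf v\|_*\le\Gamma\|\mathbf v\|_*$.

*Step 3: two nearby states.* Call a state *$\vartheta$-close* if $\|\mathbf s_{t-j}-\mathbf s_*\|\le\vartheta$ for $0\le j\le m$. Then $\mathbf u_t=k_0\mathbf u_*+O(\vartheta)$. For small $\vartheta$, (19) shows that the next step is defined and
$$\lambda_t-\lambda_*=-\frac{\langle\mathbf u_t,\mathbf f_{\lambda_*}(\mathbf r_t)\rangle}{\langle\mathbf u_t,\mathbf e(\mathbf r_t)\rangle}=O(\vartheta+N^{-c}). \tag{20}$$

Fix a small constant $\vartheta$. For two $\vartheta$-close states put
$$\ell_t=\langle\mathbf u_*,\Delta\mathbf s_t\rangle,\qquad L_t=(\ell_t,\dots,\ell_{t-m}),\qquad D_t=\max_{0\le j\le m}\Gamma^j\|\Delta\mathbf s_{t-j}\|_* .$$
By (14), $|\Delta\lambda_t|\le CD_t$. Therefore
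$$\Delta\mathbf s_{t+1}=\mathbf K\Delta\mathbf s_t+\Delta\lambda_t\mathbf e_*+O(\vartheta D_t)=\boldsymbol\Pi\mathbf K\Delta\mathbf s_t+\frac{\ell_{t+1}\mathbf e_*}{\langle\mathbf u_*,\mathbf e_*\rangle}+O(\vartheta D_t).$$
Subtracting the two copies of (6) gives (9) up to $O(\vartheta D_t)$. Together,
$$|L_{t+1}-\mathbf ML_t|\le C\vartheta D_t,\qquad D_{t+1}\le(\Gamma+C\vartheta)D_t+C|L_t|. \tag{21}$$

*Step 4: the case $\zeta<1$.* Choose a norm on $\mathbb R^{m+1}$ in which $\mathbf M$ is a strict contraction, and put $Z_t=|L_t|+bD_t$. Take first $b>0$ and then $\vartheta$ small. By (21), $Z_{t+1}\le\chi'Z_t$ with $\chi'<1$.

The states of the loop at times $t_1$ and $t_1+1$ are $N^{-c}$-close. Apply the contraction to consecutive states. By induction, their differences decay geometrically and sum to $O(N^{-c})$, so all later states are $O(N^{-c})$-close. Equation (20) and Step 1 prove (b).

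*Step 5: the case $\zeta>1$.* Split $L=L^++L^-$ along the spectral subspaces of $\mathbf M$ for $|z|>1$ and $|z|\le1$. Choose norms and numbers $\chi_1>\chi_3>\chi_2>1$ with
$$|\mathbf ML^+|\ge\chi_1|L^+|,\qquad |\mathbf ML^-|\le\chi_2|L^-|.$$
Put $P_t=|L_t^+|$ and $Z_t=|L_t^-|+bD_t$, with $0<b\le1$. By (21),
$$P_{t+1}\ge\chi_1P_t-\frac{C\vartheta}bZ_t,\qquad Z_{t+1}\le\Big(\chi_2+Cb+\frac{C\vartheta}b\Big)Z_t+CbP_t. \tag{22}$$

From $t_0$ until $T_N$, the states are $\vartheta$-close if $\eta_0$ is small and $t_*$ is large. Indeed,
$$\mathbf s_{t+1}-\mathbf s^\circ_{t+1}=\mathbf K(\mathbf s_t-\mathbf s_t^\circ)+(\lambda_t-\lambda_*)\mathbf e(\mathbf r_t).$$
The decay of $\mathbf K^j$ then gives $\|\mathbf s_t-\mathbf s_t^\circ\|\le C\eta$, and (19) applies.

Condition as in Appendix B, and compare two values of $\hat\alpha_{t_0-1}$ within $N^{-1/3}$ of $\alpha$. Then $L_{t_0}=(\ell_{t_0},0,\dots,0)$, and both $|\ell_{t_0}|$ and $D_{t_0}$ are comparable to $|\Delta\lambda_{t_0-1}|$. The first coordinate vector is cyclic for $\mathbf M$, so its expanding component is nonzero. Thus
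$$P_{t_0}\ge c|\Delta\lambda_{t_0-1}|,\qquad Z_{t_0}\le C_0P_{t_0},$$
with $C_0$ independent of $b$ and of small $\vartheta$.

Take $b$ and then $\vartheta$ small. By (22), the inequality $Z_t\le C_0P_t$ persists and $P_{t+1}\ge\chi_3P_t$. Since $P_t$ is bounded for $\vartheta$-close states, the accurate warm-up values with $T_N>t$ lie in an interval of length $C\chi_3^{-(t-t_0)}$. For $t=C\log N$ this length is at most $1/N$. Assumption 4 then gives $T_N\le C\log N$ w.h.p. ∎
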